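# The Wasserstein Metric in All Balls at Once

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a Poisson process of intensity proportional to $n$ in dimension $d\ge3$, the expected Wasserstein metric $W_1$ between the empirical and uniform measures of a fixed ball is $O(n^{-1/d})$, whatever the radius. We ask what happens when the ball is chosen, with centre in a bounded window, after the points have been seen. The bound survives for all radii above $\delta_n$ exactly when $\delta_n\gtrsim n^{-1/d}(\log n)^{1/(d-2)}$. For $\delta_n\gg(\log n/n)^{1/d}$ we prove an Erdős–Rényi law that gives the leading term of the maximum through a variational formula. It rests on the exact exponential rate, at speed $n^{1-2/d}$, of upper deviations of the empirical Wasserstein metric at the scale of its mean. With no restriction on the radius, the maximum is asymptotically attained by a nearly empty ball, with an explicit constant.

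**Keywords:** Wasserstein metric; Poisson process; large deviations; Erdős–Rényi law; stochastic homogenization

**MSC:** 60F10; 60G55; 60D05; 49Q22

## 1. Introduction

Yang, Zhang and Wang [1] consider a Poisson process with on average $n\delta^d$ points in each ball of radius $\delta$. Their Corollary 2 bounds the expected Wasserstein metric between the empirical and uniform measures of such a ball by $O(n^{-1/d})$ when $d\ge3$. Neither the centre nor the radius appears in this bound. Their application is the Ollivier curvature of random geometric graphs [2], which places a ball around every vertex, and global statements about this curvature [3] involve all these balls together. This suggests a question: *does the bound hold in all balls at once, and if not, how bad is the worst ball?*

Throughout, $d\ge3$ and $\omega$ is the volume of the unit ball. We rescale to a Poisson process $\eta$ of intensity one on $\mathbb R^d$. For the closed ball $B=B(x,r)$, put
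$$W(x,r)=W_1\Big(\frac{\eta|_B}{\eta(B)},\frac{dy|_B}{|B|}\Big),$$
with $W(x,r)=0$ if $\eta(B)=0$. Centres range over the ball $D_n$ of volume $n$ about the origin. Multiplying all lengths by $(\omega/n)^{1/d}$ recovers the setting of [1].

We construct a continuous, strictly increasing function $\Psi$ on $[0,\infty)$, whose value $\beta=\Psi(0)$ is the limit in probability of $W(0,r)$. If $r_n^d/\log n\to\infty$, then in probability
$$\sup_{x\in D_n,\ r\ge r_n}W(x,r)\sim\Psi\Big(\frac{\log n}{\omega r_n^{d-2}}\Big),\qquad \inf_{x\in D_n,\ r\ge r_n}W(x,r)\to\beta .$$
So the infimum settles once every ball contains many points, while the supremum needs the larger radius $(\log n)^{1/(d-2)}$. Over all radii, the supremum is asymptotic to $\kappa_d(\log n/\omega)^{1/d}$. Here $\kappa_d$ is the mean distance from a boundary point of the unit ball to a uniform point; for example, $\kappa_3=6/5$.

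The limit for a single sample is known; see [4,5]. The bottleneck matching theorem of Shor and Yukich [6] bounds all balls simultaneously by $C(\log n)^{1/d}$. Concentration inequalities such as those in [7], with a union bound, show that $r_n^{d-2}\gg\log n$ suffices for uniform convergence. Recent concentration results for matching appear in [8,9]. These results give upper bounds on probabilities, but not their exponential rates.

The closest work on rates is by Ganesh and O'Connell [10]. They treat deviations of the two-sample matching cost that are of larger order than its mean. The rate is then governed by the largest variance of a Lipschitz function, which Barthe and O'Connell [11] found for the ball. Our question requires deviations of the *same* order as the mean, where, to our knowledge, the rate was unknown.

At that order the Lipschitz function in the dual formula has two competing uses for its slope. It can oscillate between neighbouring points, or it can follow a rare macroscopic imbalance of the sample. We quantify this competition with a cell problem, as in stochastic homogenization [12]. We also use the idea, from quantitative differentiation [13], that a Lipschitz function is nearly affine at most scales. The passage from rates to maxima follows Erdős and Rényi [14]. The largest empty ball was studied by Janson [15].

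## 2. Preliminary Estimation

Let $\mu$ be the uniform probability on the unit ball. Let $\mathcal L$ be the set of 1-Lipschitz functions $f$ on that ball with $\int f\,d\mu=0$; it is compact in the uniform norm. Put $\sigma(f)^2=\int f^2d\mu$ and $\xi=\eta-dx$. For $r>0$, write
$$B=B(0,r),\quad V=\omega r^d,\quad v=\omega r^{d-2},\quad W_r=W(0,r),\quad f^r(x)=rf(x/r),\quad Z_r(f)=\frac1V\int_Bf^r\,d\xi .$$
If $\eta(B)>0$, Kantorovich duality gives
$$W_r=\frac V{\eta(B)}\max_{f\in\mathcal L}Z_r(f).\tag{1}$$
Constants $c,C$ are positive and may change from line to line.

We use three standard facts.

**Concentration.** Suppose that $S$ depends only on $\eta|_U$ and changes by at most $b$ when a point is added. Then [16]
$$\operatorname{Var}S\le b^2|U|,\qquad \mathbb P\big(\pm(S-ES)\ge t\big)\le e^{-t^2/(4b^2|U|)}\quad(0\le t\le b|U|).\tag{2}$$

**Moderate deviations.** Fix a nonzero $f\in\mathcal L$. If $r\to\infty$, $\liminf\tau>0$ and $\tau=o(r^2)$, then
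$$\log\mathbb P\big(Z_r(f)\ge\sigma(f)\sqrt{2\tau}\big)\sim-\tau v.\tag{3}$$
This follows from the Gärtner–Ellis theorem [17], since $\log E\exp(\lambda\int_B f(x/r)\,d\xi)=V(\lambda^2\sigma(f)^2/2+O(\lambda^3))$. It also holds for exactly $V$ independent uniform points.

**Inequalities on the ball.** The measure $\mu$ is a coordinate projection of the uniform measure on $S^{d+1}$. The Poincaré and logarithmic Sobolev inequalities of that sphere [18] give, for $f\in\mathcal L$,
$$\sigma(f)^2\le\frac1{d+1}\int|\nabla f|^2d\mu,\qquad\int e^{\lambda f}d\mu\le e^{\lambda^2/(2(d+1))}.\tag{4}$$
Moreover, $\max_{\mathcal L}\sigma(f)^2=1/(d+2)$, attained at $f=x_1$ [11].

**Definition 1.** For a cube $Q$ and $|p|\le1$, let
$$\mathcal H(Q,p)=\max\Big\{\int\phi\,d\xi:\ \phi=0\text{ outside }Q,\ \ x\mapsto p\cdot x+\phi(x)\text{ is 1-Lipschitz}\Big\}.$$
Set
$$H(p)=\sup_{M>0}\frac{E\,\mathcal H([0,M]^d,p)}{M^d},\qquad\beta=H(0),\qquad\mathcal A(f)=\int H(\nabla f)\,d\mu .$$

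An admissible $\phi$ on a cube of side $M$ satisfies $|\phi|\le M$.

**Lemma 1.** *The supremum defining $H$ is also the limit as $M\to\infty$. The function $H$ is concave, radial and continuous on the closed unit ball, and vanishes on its boundary. Also $0\le H\le\beta$ and $0<\beta<\infty$.*

**Proof.** We have $\mathcal H\ge0$, and admissible functions on disjoint cubes can be added. Packing a large cube with copies of a fixed one shows that the limit exists. Packing it with rotated copies shows that $H$ is radial. The constraint is jointly convex in $(p,\phi)$, so $H$ is concave, and hence $H\le H(0)$. Testing with plus or minus a fixed bump function gives $\beta>0$.

Let $\Pi_s$ denote averaging over dyadic cubes of side $s\in2^{\mathbb Z}$. On a dyadic cube $Q$ of side $M$, write $\bar\phi_Q$ for the mean of $\phi$. For dyadic $\ell\le M$, decompose
$$\phi-\bar\phi_Q=(\phi-\Pi_\ell\phi)+\sum_{\ell\le s<M}(\Pi_s\phi-\Pi_{2s}\phi).$$
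The first term is at most $C\ell\|\nabla\phi\|_\infty$. For the others, $\|\Pi_s\phi-\Pi_{2s}\phi\|_2\le Cs\|\nabla\phi\|_2$ and $E\|\Pi_s\xi\|_2^2=s^{-d}|Q|$. Since $d\ge3$,
$$E\sup\Big\{\int_Q(\phi-\bar\phi_Q)\,d\xi:\ |\nabla\phi|\le2,\ \int_Q|\nabla\phi|^2\le a^2|Q|\Big\}\le C(\ell+a\ell^{1-d/2})|Q|.\tag{5}$$
An admissible $\phi$ satisfies these constraints with $a^2=1-|p|^2$. Its mean contributes at most $M|\xi(Q)|$, whose expectation is $o(|Q|)$. Optimizing in $\ell$ gives $H(p)\le C(1-|p|^2)^{1/d}$. This proves finiteness and continuity at the boundary. Interior continuity follows from concavity. □

The next lemma identifies $\mathcal A(f)$ as the gain available from microscopic modifications of $f$.

**Lemma 2.** *Let $\varepsilon>0$.*

*(a) If $f\in\mathcal L$ is smooth up to the boundary and $\max|\nabla f|<1$, there is $c>0$ such that, for large $r$, with probability at least $1-e^{-cV}$,*
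$$(1+\varepsilon)W_r\ge\mathcal A(f)+Z_r(f)-\varepsilon .$$

*(b) For every $f\in\mathcal L$ there is $\theta>0$ such that, for large $r$,*
$$E\sup\{Z_r(g):g\in\mathcal L,\ \|g-f\|_\infty\le\theta\}\le\mathcal A(f)+\varepsilon .$$

Parts (a) and (b) are proved in Appendices A and B.

## 3. Main Results and Proofs

**Definition 2.** For $\tau\ge0$, let
$$\Psi(\tau)=\sup_{f\in\mathcal L}\Big\{\int H(\nabla f)\,d\mu+\sqrt{2\tau\int f^2d\mu}\Big\}.$$

This function is convex in $\sqrt\tau$, and $\Psi(0)=\beta$. Since $0\le H\le\beta$,
$$\sqrt{\frac{2\tau}{d+2}}\le\Psi(\tau)\le\beta+\sqrt{\frac{2\tau}{d+2}},\qquad\Psi(a^2\tau)\le a\Psi(\tau)\quad(a\ge1).\tag{6}$$

**Lemma 3.** *For every $\tau>0$, we have $\beta<\Psi(\tau)\le\beta+C\tau$.*

The proof is in Appendix C. By convexity, $\Psi$ is therefore a continuous increasing bijection from $[0,\infty)$ onto $[\beta,\infty)$. We begin with a single ball.

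**Theorem 1.** *Let $d\ge3$ and $0<\varepsilon<1$. There are $r_0,c>0$ such that, for $r\ge r_0$ and $\varepsilon\le\tau\le r^2/r_0$,*
$$\mathbb P\big(W_r\ge(1+\varepsilon)\Psi(\tau)\big)\le e^{-\tau\omega r^{d-2}}\le\mathbb P\big(W_r\ge(1-\varepsilon)\Psi(\tau)\big),\tag{7}$$
*and*
$$\mathbb P(W_r\le\beta-\varepsilon)\le e^{-cr^d}.\tag{8}$$

**Proof.** Lemma 2(a) with $f=0$ gives (8). It suffices to prove (7) eventually along any sequence with $r\to\infty$, $\tau\ge\varepsilon$ and $\tau=o(r^2)$. We may assume that $\tau$ converges in $[\varepsilon,\infty]$. Along such a sequence, $e^{-cV}=o(e^{-\tau v})$ for every $c>0$. Fix a small $\delta>0$.

*Upper bound.* By Lemma 2(b) and compactness, $\mathcal L$ is covered by finitely many uniform balls with centres $f_k$ and radii $\theta_k\le\delta/4$ such that
$$S_k=\sup\{Z_r(g)-Z_r(f_k):g\in\mathcal L,\ \|g-f_k\|_\infty\le\theta_k\}$$
satisfies $ES_k\le\mathcal A(f_k)+\delta$ for large $r$. Adding a point changes $S_k$ by at most $\delta r/(4V)$. Hence (2) gives
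$$\mathbb P\big(S_k\ge\mathcal A(f_k)+\delta+\delta\sqrt\tau\big)\le e^{-4\tau v}.$$
By (3),
$$\mathbb P\big(Z_r(f_k)>(1+\delta)\sigma(f_k)\sqrt{2\tau}\big)\le e^{-(1+\delta)\tau v}.$$
Also $\eta(B)\ge(1-\delta)V$ outside probability $e^{-cV}$. By (1), outside probability $o(e^{-\tau v})$,
$$(1-\delta)W_r\le(1+\delta)\Psi(\tau)+\delta+\delta\sqrt\tau .$$
Since $\Psi(\tau)\ge c(1+\sqrt\tau)$, a small $\delta$ gives the first inequality in (7).

*Lower bound.* There is a fixed nonzero $f$ as in Lemma 2(a) such that eventually
$$\mathcal A(f)+\sigma(f)\sqrt{2\tau}\ge(1-\delta)\Psi(\tau).$$
If $\tau\to\infty$, take $f=(1-\delta/2)x_1$ and use (6). Otherwise, extend, mollify, shrink and recentre a near-maximizer in Definition 2. The gradients converge almost everywhere in this approximation, and $H$ is continuous.

By (3), the event $Z_r(f)\ge(1-\delta)\sigma(f)\sqrt{2\tau}$ eventually has probability at least $2e^{-\tau v}$. Removing the exceptional event of Lemma 2(a) leaves probability at least $e^{-\tau v}$. On what remains, $(1+\delta)W_r\ge(1-\delta)^2\Psi(\tau)-\delta$. □

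**Corollary 1.** *Let $m_k$ be the empirical measure of $k$ independent uniform points in the unit ball of $\mathbb R^d$, $d\ge3$. For every $t>\beta$,*
$$\lim_{k\to\infty}\frac{\log\mathbb P\big(W_1(m_k,\mu)\ge t(\omega/k)^{1/d}\big)}{\omega^{2/d}k^{1-2/d}}=-\Psi^{-1}(t).$$
*Moreover, $\Psi^{-1}(t)\ge c(t-\beta)$, and $\Psi^{-1}(t)\to0$ as $t\downarrow\beta$.*

**Proof.** Take $V=k$ and condition on $\eta(B)=k$, an event of probability at least $ck^{-1/2}$. Then $W_r$ has the law of $rW_1(m_k,\mu)$.

Conditioning multiplies upper bounds on probabilities by at most $C\sqrt k=e^{o(v)}$. So the upper bound in (7) and Lemma 2(a) remain valid at this exponential scale. Since (3) holds for a fixed sample size, the proof of the lower bound is unchanged. Now let $\tau$ approach $\Psi^{-1}(t)$ from each side. The last assertions follow from Lemma 3. □

Gaussian concentration gives only a rate of order $(t-\beta)^2$ near $\beta$. Corollary 1 shows that the true rate is at least linear there. We now turn to all balls.

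**Theorem 2.** *Let $d\ge3$, suppose that $r_n^d/\log n\to\infty$, and put $\tau_n=\log n/(\omega r_n^{d-2})$. Then, in probability,*
$$\frac1{\Psi(\tau_n)}\sup_{x\in D_n,\ r\ge r_n}W(x,r)\to1,\qquad\inf_{x\in D_n,\ r\ge r_n}W(x,r)\to\beta .$$
*The same limits hold with the radius fixed at $r_n$.*

**Proof.** Fix small $\varepsilon,\alpha>0$ and let $h=n^{-\alpha}$. Consider the net of balls with centres in $h\mathbb Z^d$ within distance one of $D_n$, and radii in $h\mathbb N\cap[r_n,\infty)$. Each unit interval of radii contributes at most $Cn^{1+(d+1)\alpha}$ net balls.

Every ball $K$ under consideration lies in a net ball $K'$, of radius $r'$ say, such that $K'\setminus K$ lies in the boundary shell of $K'$ of width $Ch$. Poisson tail bounds show that, outside probability
$$e^{-cr'^d}+(Ch/\varepsilon)^{\varepsilon r'^{d-1}},$$
the ball $K'$ has at least $|K'|/2$ points and its shell has at most $\varepsilon r'^{d-1}$. These probabilities sum to $o(1)$ over the net. Bounding $W_1$ by diameter times total variation, we obtain
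$$|W(K)-W(K')|\le2r'\Big(\frac{\eta(K'\setminus K)}{\eta(K')}+\frac{|K'\setminus K|}{|K'|}\Big)\le C\varepsilon .$$
It therefore suffices to control the net.

The bounds (8) sum to $o(1)$ over the net. Thus the infimum is at least $\beta-C\varepsilon$ with probability tending to one. In the other direction, $W_{r_n}\to\beta$ in probability by (7) and the continuity of $\Psi$.

For the supremum, apply (7) with $\tau=\max\{\varepsilon,(1+(d+2)\alpha)\tau_n\}$. This is allowed because $\tau=o(r_n^2)$. The total failure probability is at most
$$Cn^{1+(d+1)\alpha}\sum_{j\ge0}e^{-\tau\omega(r_n+j)^{d-2}}\le C_\varepsilon n^{-\alpha}.$$
By (6) and Lemma 3, $\Psi(\tau)\le(1+C\alpha)\Psi(\tau_n)+C\varepsilon$. This proves the upper bound.

For the lower bound on the supremum, pass to subsequences. If $\tau_n\to0$, use $W_{r_n}\to\beta$. If $\liminf\tau_n>0$, then $r_n\le C\log n$, so $D_n$ contains $n^{1-o(1)}$ disjoint balls of radius $r_n$. By (7), for small $\varepsilon$ each has probability at least $n^{-(1-\varepsilon)}$ of reaching $(1-\varepsilon)\Psi((1-\varepsilon)\tau_n)$. These events are independent, so one occurs with probability tending to one. Conclude by (6). □

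**Corollary 2.** *Let $d\ge3$ and let $r_n>0$ be any sequence. The supremum of $W(x,r)$ over $x\in D_n$ and $r\ge r_n$ is bounded in probability if and only if $\liminf r_n^{d-2}/\log n>0$. It converges to $\beta$ in probability if and only if $r_n^{d-2}/\log n\to\infty$.*

**Proof.** Apply Theorem 2, (6) and Lemma 3 along subsequences. The supremum decreases with $r_n$, so radii below the range of Theorem 2 may be replaced by $(\log n)^{1/(d-1)}$, for which it diverges. □

Finally, we remove the restriction on the radius. For a unit vector $e$, put
$$\kappa=\kappa_d=\int|y-e|\,d\mu(y)=\frac{2^{d+1}\,\Gamma(d/2+1)^2}{\sqrt\pi\,(d+1)\,\Gamma(d+1/2)} .$$
The function $x\mapsto\int|y-x|\,d\mu(y)$ is convex and radial, so it is at most $\kappa$ on the unit ball. Hence $W(x,r)\le\kappa r$. Equality holds when the ball contains a single point, lying on its boundary. The next lemma, proved in Appendix D, prevents a larger ball with more points from doing better.

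**Lemma 4.** *Let $d\ge3$ and $0<s<1$. There is $\lambda>0$ such that, for every $f\in\mathcal L$,*
$$\int e^{\lambda(f-\kappa s)}d\mu\le1-s^d .$$

**Theorem 3.** *Let $d\ge3$ and $r_*=(\log n/\omega)^{1/d}$. Then, in probability,*
$$\frac1{r_*}\sup_{x\in D_n,\ r>0}W(x,r)\to\kappa_d .$$
*In the scaling of [1], the worst ball thus has Wasserstein metric $(\kappa_d+o(1))(\log n/n)^{1/d}$.*

**Proof.** Fix $\varepsilon\in(0,1)$. Among $n^{1-o(1)}$ disjoint deterministic balls of radius $(1-\varepsilon)r_*$ in $D_n$, one is empty with probability tending to one. Enlarge it until it meets its first point, which is almost surely unique. This gives the lower bound $(1-\varepsilon)\kappa r_*$.

For the upper bound, balls of radius at most $(1+2\varepsilon)r_*$ contribute at most $(1+2\varepsilon)\kappa r_*$. For every sequence $A_n\to\infty$, Theorem 2 and (6) show that radii above $A_nr_*$ contribute $o(r_*)$ in probability. By a diagonal argument,
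$$\lim_{A\to\infty}\limsup_{n\to\infty}\mathbb P\Big(\sup_{x\in D_n,\ r\ge Ar_*}W(x,r)>\kappa r_*\Big)=0 .$$
It remains to treat radii between $(1+2\varepsilon)r_*$ and $Ar_*$ for fixed $A$.

Divide all lengths by $r_*$. The rescaled process $\eta'$ has intensity $(\log n)/\omega$. For $(x,\rho,f)$ in the compact set $[0,1]^d\times[1+2\varepsilon,A]\times\mathcal L$, define
$$G(y)=\Big(\rho f\Big(\frac{y-x}\rho\Big)-(1+\varepsilon)\kappa\Big)1_{B(x,\rho)}(y).$$
If the metric in $B(x,\rho)$ is at least $(1+\varepsilon)\kappa$, then $\int G\,d\eta'\ge0$ for some $f$. Lemma 4 with $s=(1+\varepsilon)/\rho$ provides $\lambda>0$ with
$$\int(e^{\lambda G}-1)\,dy\le-\omega\rho^ds^d=-\omega(1+\varepsilon)^d .$$
Let $G^*$ be the pointwise supremum of $G$ over a neighbourhood of $(x,\rho,f)$. As the neighbourhood shrinks, $G^*\to G$ off a sphere. By dominated convergence, a small enough neighbourhood gives $\int(e^{\lambda G^*}-1)\,dy\le-\omega(1+\varepsilon)$. The exponential formula for Poisson integrals then yields
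$$\mathbb P\Big(\int G^*d\eta'\ge0\Big)\le n^{-1-\varepsilon}.$$
Finitely many such neighbourhoods cover the parameter set, and at most $Cn$ unit cubes cover the rescaled window. A union bound completes the proof. □

## 4. Conclusions

For $d\ge3$, the radius-free bound of [1] holds simultaneously in all balls down to radius $n^{-1/d}(\log n)^{1/(d-2)}$, and no further. Around this radius the worst ball is described by the competition in Definition 2. Over all radii it is described by the largest hole in the sample.

Several points are left open. We have no closed formula for $H$, and we do not prove a lower bound $\Psi(\tau)-\beta\ge c\tau$ for small $\tau$. We do not compute the limit when the radius is restricted to exceed a fixed large multiple of $r_*$. The case $d=2$ is not covered, since the sum over scales in (5) diverges there.

## Appendix A. The Lower Bound in Lemma 2

Fix $M$ and consider the grid cubes $Q\subset B$ of side $M$, with centres $x_Q$. Put $p_Q=\nabla f(x_Q/r)$. Let $\phi$ be the sum of maximizers for the problems $\mathcal H(Q,p_Q)$. Then $|\phi|\le M$, and $f^r+\phi$ has Lipschitz constant at most $1+CM/r$ on $B$. Duality gives
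$$(1+CM/r)\,\eta(B)W_r\ge VZ_r(f)+\sum_Q\mathcal H(Q,p_Q)-M|\xi(B)|.\tag{A1}$$

The function $p\mapsto E\mathcal H([0,M]^d,p)$ is concave, hence continuous for $|p|<1$. Therefore
$$\frac1VE\sum_Q\mathcal H(Q,p_Q)\longrightarrow\int M^{-d}E\mathcal H([0,M]^d,\nabla f(x))\,d\mu(x)\qquad(r\to\infty).$$
By Lemma 1 and dominated convergence, we can fix $M$ so that this limit exceeds $\mathcal A(f)-\varepsilon/3$.

Adding a point changes the sum by at most $M$. By (2), outside probability $e^{-cV}$, the sum is at least $(\mathcal A(f)-2\varepsilon/3)V$ and $|\xi(B)|\le\varepsilon'V$, for any fixed $\varepsilon'>0$. Taking $\varepsilon'$ small in (A1) proves part (a). □

## Appendix B. The Upper Bound in Lemma 2

All cubes in this appendix, except $Q^+$ below, are dyadic of side at least one. For a 1-Lipschitz function $F$ and a cube $Q$, let $p_Q$ be the mean of $\nabla F$ on $Q$. By (5), the variable
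$$\mathcal N(Q)=\sup_F\int_Q(F-\bar F_Q)\,d\xi$$
satisfies $E\mathcal N(Q)\le C_0|Q|$.

### Appendix B.1. Cubes on Which the Function Is Nearly Affine

For a small $\delta>0$, call $F$ *flat* on a cube $Q$ of side $M$ if
$$|F(x)-\bar F_Q-p_Q\cdot(x-x_Q)|\le\delta^2M\qquad(x\in Q).$$
For $|p|\le1$, let $\mathcal N(Q,p)$ be the supremum of $\int_Q\phi\,d\xi$ over functions with $|\phi|\le2\delta^2M$ for which $p\cdot x+\phi$ is 1-Lipschitz on $Q$. We claim that
$$E\mathcal N(Q,p)\le\frac{(1+4\delta)^d}{1-\delta}\,H((1-\delta)p)\,|Q|.\tag{A2}$$

Take a maximizer $\phi$ depending only on $\eta|_Q$, and let $Q^+$ be the concentric cube of side $(1+4\delta)M$. Define a function equal to $(1-\delta)(p\cdot x+\phi)$ on $Q$ and to $(1-\delta)p\cdot x$ outside $Q^+$. It is 1-Lipschitz, because the two sets are at distance $2\delta M$ and $|\phi|\le2\delta^2M$.

Extend it to $\mathbb R^d$ by McShane's formula and subtract $(1-\delta)p\cdot x$. The result is admissible for $\mathcal H(Q^+,(1-\delta)p)$ and still depends only on $\eta|_Q$. Its integral against $\xi$ over $Q^+\setminus Q$ therefore has mean zero. This proves (A2).

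By uniform continuity of $H$, fix $\delta$ so that the right side of (A2) is at most $(H(p')+\varepsilon)|Q|$ whenever $|p'-p|\le\delta^2$. Define
$$Y_Q=\sup_F\Big[\int_Q(F-\bar F_Q)\,d\xi-|Q|\big(H(p_Q)+\varepsilon+C_01_{\{F\text{ not flat on }Q\}}\big)\Big]_+ .$$
For a flat $F$, round $p_Q$ to a point $p$ in a fixed finite $\delta^2/\sqrt d$-net of the unit ball. Then $F-\bar F_Q-p\cdot(x-x_Q)$ is admissible for $\mathcal N(Q,p)$. For any other $F$, use $\mathcal N(Q)$. Thus
$$Y_Q\le|\mathcal N(Q)-E\mathcal N(Q)|+\sum_p|\mathcal N(Q,p)-E\mathcal N(Q,p)|+\Big|\int_Q(x-x_Q)\,d\xi\Big| .$$
The variance bound in (2) gives
$$EY_Q\le C_\delta M^{1-d/2}|Q|.\tag{A3}$$

### Appendix B.2. Choice of the Scale

There is a power of two $K=K(\delta)$ such that $F$ is flat on $Q$ whenever
$$\frac1{|Q|}\int_Q|\Pi_{M/K}\nabla F-p_Q|^2\le\frac1K.\tag{A4}$$
Indeed, rescale $Q$ to the unit cube and take counterexamples of mean zero with $K\to\infty$. A subsequence converges uniformly, with $p_Q$ converging too. By (A4), the gradient of the limit is the limit of $p_Q$. The limit is then the corresponding affine function, a contradiction.

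Fix an integer $J\ge C_0K/\varepsilon$ and scales $M_j=K^jM_0$ for $0\le j\le J$. Let $B^\circ$ be the union of the cubes of side $M_J$ contained in $B$. For $g\in\mathcal L$, extend $F=g^r$ to a 1-Lipschitz function on $\mathbb R^d$. Orthogonality of martingale differences gives
$$\sum_{j=1}^J\int_{B^\circ}|\Pi_{M_{j-1}}\nabla F-\Pi_{M_j}\nabla F|^2\le V .$$
Hence, for some $j=j(F)$, the cubes of side $M_j$ in $B^\circ$ on which $F$ is not flat have total volume at most $KV/J\le\varepsilon V/C_0$.

Splitting $F=\Pi_{M_j}F+(F-\Pi_{M_j}F)$, we obtain
$$VZ_r(g)\le\int_{B^\circ}H(\Pi_{M_j}\nabla F)\,dx+2\varepsilon V+R,\tag{A5}$$
where
$$R=\sum_{i=1}^J\Big(\sup_F\Big|\int_B\Pi_{M_i}F\,d\xi\Big|+\sum_{\substack{Q\subset B^\circ\\ \text{side }M_i}}Y_Q\Big)+\sqrt d\,M_J\,(\eta+dx)(B\setminus B^\circ).$$
The supremum is over 1-Lipschitz $F$ with mean zero on $B$, so $R$ does not depend on $g$.

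### Appendix B.3. The Remainder and the Limit

To estimate that supremum, telescope $\Pi_{M_i}F$ over dyadic scales $s$ from $M_i$ up to order $r$. The term at scale $s$, including the final one, is constant on cubes of side $s$ and bounded by $Cs$ on $B$. At most $CVs^{-d}$ such cubes meet $B$, and each satisfies $E|\xi(Q\cap B)|\le s^{d/2}$. The expected supremum is thus at most $CM_i^{1-d/2}V$. With (A3),
$$ER\le C_\delta JM_0^{1-d/2}V+o(V).$$
Choose $M_0$ so that this is at most $\varepsilon V$ for large $r$.

Finally, let $r\to\infty$ and $\|g-f\|_\infty\to0$. The fields $1_{B^\circ}\Pi_{M_j}\nabla F$, rescaled to the unit ball, converge weakly in $L^2$ to $\nabla f$. On fields bounded by one, the functional $P\mapsto\int H(P)\,d\mu$ is concave and strongly continuous, hence weakly upper semicontinuous. So, for some $\theta>0$ and all large $r$, the integral in (A5) is at most $(\mathcal A(f)+\varepsilon)V$ whenever $\|g-f\|_\infty\le\theta$. This proves part (b) with $4\varepsilon$ in place of $\varepsilon$. □

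## Appendix C. Proof of Lemma 3

Put $\nu=\eta(B)/V$. For fixed $t\ge0$ and large $r$, let $\pi_t$ be an optimal plan, for the distance cost, from the density
$$\rho_t(x)=\nu(1+tx_1/r^2)1_B(x)$$
to $\eta|_B$. Its cost $\mathcal T_t$ satisfies
$$\frac{\mathcal T_t}V=\max_{f\in\mathcal L}\Big\{Z_r(f)-\nu t\int fx_1\,d\mu\Big\}.$$
Cover $\mathcal L$ by finitely many small balls from Lemma 2(b). By (2), the supremum of $Z_r$ over each has variance $O(r^2/V)=o(1)$. Since $|\int fx_1\,d\mu|\le\sigma(f)$,
$$\limsup_{r\to\infty}E\mathcal T_t/V\le\Psi(t^2/2).\tag{A6}$$
We also have $E\int_B|\rho_t-1|=o(V)$.

### Appendix C.1. The Upper Estimate

Fix $|p|\le1$ and $|w|\le1$. Let $\phi^\pm$ be the sums of maximizers for $\mathcal H(Q,\pm p)$ over grid cubes of side $M$ inside $B(0,r-1)$. For $z=y-x$, the Lipschitz constraint gives
$$\phi^\pm(y)-\phi^\pm(x\pm w)\le|z\mp w|\mp p\cdot z+p\cdot w .$$
Add these two inequalities and integrate against $\pi_0$. Using $|z-w|+|z+w|\le2|z|+|w|^2/|z|$, we get
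$$\int(\phi^++\phi^-)\,(d\eta-\nu\,dx)\le2\mathcal T_0+|w|^2\int\frac{d\pi_0}{|y-x|}+2\eta(B)\,p\cdot w .$$
The first marginal of $\pi_0$ has density $\nu$, so the last integral is at most $\eta(B)(1+C\nu)$.

Take expectations, divide by $V$, and let $r\to\infty$ and then $M\to\infty$. By (A6),
$$2H(p)\le2\beta+C|w|^2+2p\cdot w .$$
We may assume $C\ge1$. The choice $w=-p/C$ gives $H(p)\le\beta-c|p|^2$. By (4),
$$\Psi(\tau)\le\beta+\sup_{a\ge0}\Big(-ca^2+a\sqrt{2\tau/(d+1)}\Big)\le\beta+C\tau .$$

### Appendix C.2. The Strict Inequality

Suppose that $\Psi(t^2/2)=\beta$ for some $t>0$. Comparing the barycentres of the first marginals gives
$$\int(y_1-x_1)\,d\pi_0-\int(y_1-x_1)\,d\pi_t=\frac{\nu tV}{d+2}.\tag{A7}$$
We show that both plans are close to a single map, which contradicts (A7).

Let $\phi_M$ be the sum of maximizers for $\mathcal H(Q,0)$ over grid cubes of side $M$ in $B$. Define the slack
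$$s_M(x,y)=|x-y|-\phi_M(y)+\phi_M(x)\ge0 .$$
For $\pi\in\{\pi_0,\pi_t\}$, (A6) and our supposition imply
$$E\int s_M\,d\pi\le(\varepsilon_M+o(1))V,\qquad\varepsilon_M=\beta-M^{-d}E\mathcal H([0,M]^d,0),\tag{A8}$$
and $\varepsilon_M\to0$ as $M\to\infty$. Fix $\varepsilon>0$ and make three choices in order.

First, choose $M_1$ with $\varepsilon_{M_1}<\varepsilon$ and put $\ell=4M_1$. If $|x-y|>\ell$, then $s_{M_1}(x,y)\ge|x-y|/2$. Pairs longer than $\ell$ therefore have expected total cost at most $2\varepsilon V$ for large $r$.

Second, for $z\ne0$ and $\theta>0$, put
$$u_\theta(z)=\sup_{a\in\mathbb R}\Big|\big\{x\in B(0,\ell):\big||x|-|x-z|-a\big|\le\theta\big\}\Big| .$$
The level sets of $x\mapsto|x|-|x-z|$ are Lebesgue null. The distribution function of this map on $B(0,\ell)$ is thus uniformly continuous, so $u_\theta(z)\to0$ as $\theta\to0$. By dominated convergence, choose $\theta$ with $\int_{|z|\le2\ell}u_\theta(z)\,dz\le\varepsilon/\ell$.

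Third, choose $M_2$ with $\varepsilon_{M_2}<\theta\varepsilon/\ell$. By (A8), pairs with $s_{M_2}>\theta$ have expected mass at most $\varepsilon V/\ell$ for large $r$.

Call a point $y$ of $\eta|_B$ a *candidate* for $x$ if $|x-y|\le\ell$ and $s_{M_2}(x,y)\le\theta$. The set of $x$ having two given candidates $y,y'$ has volume at most $u_\theta(y'-y)$. By the Mecke formula, the set of $x$ with more than one candidate has expected volume at most $\varepsilon V/\ell$.

Let $T(x)$ be the candidate when there is exactly one, and let $T(x)=x$ otherwise. Then $|T(x)-x|\le\ell$. Moreover, $y\ne T(x)$ only if the pair is long, has slack above $\theta$, or $x$ has several candidates. The three estimates give, for both plans,
$$E\int|y-T(x)|\,d\pi\le(C\varepsilon+o(1))V .$$
Also
$$E\Big|\int(T(x)-x)(\rho_t-\rho_0)\,dx\Big|\le\ell\,E\int|\rho_t-\rho_0|=o(V).$$
Substitution in (A7) yields $t/(d+2)\le C\varepsilon$, with $C$ independent of $\varepsilon$. This is false for small $\varepsilon$. □

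## Appendix D. Proof of Lemma 4

Put $s_0=1-1/(10d)$. Jensen's inequality gives $1\le\kappa\le\sqrt2$, and $\kappa_3=6/5$.

**The case $s\le s_0$.** Take $\lambda=(d+1)\kappa s$. By (4), the integral is at most $e^{-as^2}$, where $a=(d+1)\kappa^2/2$. The function $s^d+e^{-as^2}$ is convex in $s^2$ and equals one at $s=0$. It therefore suffices to check $s=s_0$.

We have $as_0^2>2.37$. This follows from $\kappa=6/5$ when $d=3$, and from $\kappa\ge1$ when $d\ge4$. Thus
$$s_0^d+e^{-as_0^2}<e^{-0.1}+e^{-2.37}<1 .$$

**The case $s>s_0$.** Put $\gamma=\int|y_1|\,d\mu$. Suppose that $f(x),f(x')\ge\kappa-u$. Since $f$ is 1-Lipschitz with mean zero,
$$\kappa-u\le\int\min(|y-x|,|y-x'|)\,d\mu\le\kappa-\frac12\int\big||y-x|-|y-x'|\big|\,d\mu .$$
The last integrand is at least $\frac12|(y-\frac{x+x'}2)\cdot(x-x')|$. By symmetry of $\mu$, the last integral is at least $\gamma|x-x'|/2$.

Hence $f\le\kappa$, and the set $\{f\ge\kappa-u\}$ has diameter at most $4u/\gamma$. The isodiametric inequality gives $\mu(f\ge\kappa-u)\le(2u/\gamma)^d$. Consequently,
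$$\int e^{-\lambda(\kappa-f)}d\mu\le d!\Big(\frac2{\gamma\lambda}\Big)^d .$$

Write $1-s=q/(10d)$ with $0<q<1$, and take $\lambda=d/(\kappa(1-s))$. Using $d!\le e\sqrt d\,(d/e)^d$, we find
$$\int e^{\lambda(f-\kappa s)}d\mu\le e\sqrt d\,\Big(\frac{\kappa}{5d\gamma}\Big)^dq^d\le0.05\,q .$$
For $d=3$, the last inequality uses $\gamma=3/8$ and $\kappa=6/5$. For $d\ge4$, Hölder's inequality with the second and fourth moments of $y_1$ gives $\gamma\ge(3(d+2))^{-1/2}$. Then $\kappa/(5d\gamma)\le0.3$, and $e\sqrt d\,(0.3)^d<0.05$.

Finally, $1-s^d\ge d(1-s)s^{d-1}\ge0.09\,q$, which proves the lemma. □
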